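# A degree-robust preconditioner for discontinuous Galerkin Isogeometric Analysis of elliptic problems of any order on geometrically non-conforming patches

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Dirichlet problems of order $2m$ in $d\ge2$ dimensions, discretized by tensor-product splines on patches that are coupled by a stable symmetric interior penalty method. The patches must be regularly parameterized and fill a Lipschitz domain without gaps or overlaps. Their grid sizes must have upper bounds that vary gradually from patch to patch. No further condition is placed on how the patches meet, so T-junctions, arbitrarily thin interfaces and non-matching parameterizations are allowed.

We construct a preconditioner with condition number at most $C(1+\delta/\nu^2)$. Here $\delta$ is the scaled penalty parameter, and $\nu$ is the number of steps of an inner iteration that involves only the coefficients at the patch boundaries. The constant is independent of the knots, the degrees, the penalty, and the number and arrangement of the patches. Apart from the inner steps, one application takes $O(p(1+\log p)N)$ operations for $N$ unknowns of degree $p$ on locally comparable quasi-uniform grids. For the Poisson problem on such grids, with maximal smoothness and the usual penalty, we obtain a bounded condition number at the cost of at most a constant number of products with the assembled stiffness matrix, for all grid sizes and degrees. The method needs neither primal degrees of freedom nor a coarse solver.

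## 1 Introduction

In Isogeometric Analysis (IgA) [11], the computational domain is described by spline patches. Patches that are designed separately, or that move against each other, rarely fit. A face may be shared among several neighbors, two patches may touch along a thin sliver, and the two parameterizations of an interface may be unrelated. The Symmetric Interior Penalty discontinuous Galerkin (SIPG) method [2] can couple such patches. For fourth-order problems, like Kirchhoff plates, weak coupling is attractive even if the patches do fit, because $C^1$ spline spaces on general multi-patch domains are hard to construct.

On a single patch, the Fast Diagonalization (FD) method [20] gives a preconditioner that is robust in the grid size $h$ and the degree $p$; see [15] for a variant of almost linear cost. Less is known for weakly coupled patches. For planar Poisson problems, IETI-DP methods with exact local solvers have a condition number of at most $Cp(1+\log p+\log(H/h))^2$, where $H$ is the patch size [21]. Planar T-junctions are treated in [22]. The multigrid theory in [25] is also planar. It requires matching parameterizations, full elliptic regularity, and a number of smoothing steps that grows with $p$. Polylogarithmic bounds on geometrically non-conforming partitions are known for low-order mortar finite elements [12]. For penalty-coupled plates, an FD-based preconditioner has been proposed and tested in [6].

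Our starting point is the work of Montardini, Sangalli, Schneckenleitner, Takacs and Tani [14]. To save memory, they replace the sparse direct solvers in IETI-DP by FD, after splitting off the jump terms that destroy the tensor structure. They prove the bound $C(p)(1+\log(H/h))^2$ for planar Poisson problems without T-junctions. They also point out three difficulties. The penalty $\delta\sim p^2$ spoils the robustness in $p$, the primal constraints needed in three dimensions conflict with the tensor structure, and the coarse problem still requires a direct solver.

We ask whether the efficiency of single-patch solvers survives when the patches are glued in an arbitrary way. Under Assumptions 1–3 below (regular patches, gradually varying grid size bounds, and a stable discretization), Theorems 4.8 and 5.2 give preconditioners $P_\nu$ for the stiffness matrix $A$ with
$$
\kappa(P_\nu A)\le C\Big(1+\frac{\delta}{\nu^2}\Big),\qquad
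\text{work}(P_\nu)\le C\Big(pLN+\nu\,\big(pLN_\Gamma+\operatorname{nnz}(\Sigma)\big)\Big).
$$
Here $N_\Gamma$ counts the coefficients at the patch boundaries, $\operatorname{nnz}(\Sigma)$ counts the non-zero entries of the penalty matrix, and $L$ is logarithmic in $p$ and in the non-uniformity of the knots. For $\nu\ge\sqrt\delta$ the condition number is bounded. The penalty then affects the cost only through work on the lower-dimensional interfaces. This holds in every dimension and for every order. We are not aware of an earlier grid-independent bound for geometrically non-conforming spline patches, even for fixed $p$.

Several ingredients are classical. We use the auxiliary space method [16, 26] with a Cartesian multilevel space [4, 9, 13, 17], and we approximate the inverse of a Kronecker sum by a sum of Kronecker products, as in [8]. An inner Chebyshev iteration on the interface goes back to Bramble, Pasciak and Schatz [3].

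We add two things. The first is a conforming approximation of piecewise $H^m$ functions whose constant does not depend on the shape of the interfaces (Lemma 4.3); see [5] for related inequalities on polygonal partitions. The second is an auxiliary space preconditioner that is degree-robust for $\delta=1$ and whose boundary block can be applied without visiting the patch interiors. The full penalty is then restored by a polynomial version of the Sherman–Morrison–Woodbury formula, which is used in [14] to remove the corner unknowns.

Section 2 states the problem and the assumptions, and Section 3 defines the solver. The condition number is estimated in Section 4 and the cost in Section 5. Section 6 concludes.

## 2 Preliminaries

### 2.1 The model problem and its discretization

Distances are measured in the maximum norm, and $B(x,\rho)$ is the open cube with center $x$ and side $2\rho$. We write $|\cdot|_{j,\omega}$ for the $H^j(\omega)$-seminorm, $\|\cdot\|_\omega$ for the $L^2(\omega)$-norm, and $\mathbb P_{m-1}$ for the polynomials of total degree less than $m$.

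Let $d\ge2$ and $m\ge1$, and let $\Omega\subset(0,1)^d$ be a Lipschitz domain. For $f\in L^2(\Omega)$, we seek $u\in H_0^m(\Omega)$ with
$$
\int_\Omega\nabla^mu:\nabla^mv\,dx=\int_\Omega fv\,dx\qquad\text{for all }v\in H^m_0(\Omega).
$$
The patches $\Omega^{(k)}=G_k(\widehat\Omega)$, $k=1,\dots,K$, with $\widehat\Omega=(0,1)^d$, are disjoint, and the union of their closures is $\overline\Omega$. Their diameters are $H_k\le1$.

For each patch and each direction $\alpha=1,\dots,d$, let $S_{k,\alpha}\subset H^m(0,1)$ be a spline space over an open knot vector, with a degree between $m$ and $p$. Set
$$
V^{(k)}:=\{\widehat v\circ G_k^{-1}:\widehat v\in S_{k,1}\otimes\dots\otimes S_{k,d}\},\qquad V:=V^{(1)}\times\dots\times V^{(K)},\qquad N:=\dim V.
$$
We identify functions in $V$ with their B-spline coefficient vectors. A hat denotes the pull-back to $\widehat\Omega$.

**Assumption 1.** There is a constant $C_1$ such that $C_1^{-1}H_k|x-y|\le|G_k(x)-G_k(y)|\le C_1H_k|x-y|$. Moreover, $G_k\in W^{m,\infty}(\widehat\Omega)$, and each patch satisfies one of the following conditions:

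- (a) $\|\nabla^jG_k\|_{L^\infty}\le C_1H_k^j$ for $2\le j\le m$;
- (b) $\|\nabla^jG_k\|_{L^\infty}\le C_1H_k$ for $2\le j\le m$, and $\mathbb P_{m-1}\subset V^{(k)}$.

For $m=1$, condition (a) is empty. In general, it covers a fixed regular geometry and its uniform subdivisions. For $m=2$, the inclusion in (b) holds for every isoparametric discretization.

**Assumption 2.** There are integers $n_k\ge1$ such that no knot span of patch $k$ is longer than $\widehat h_k:=1/n_k$, and the numbers $h_k:=H_k\widehat h_k$ satisfy
$$
h_k\le C_2\big(h_\ell+\operatorname{dist}(\Omega^{(k)},\Omega^{(\ell)})\big)\qquad\text{for all }k,\ell.
$$
If some degree on patch $k$ is less than $2m-1$, we also require $n_k\ge3m$.

The numbers $\widehat h_k$ are only upper bounds, so the actual grids may be much finer or strongly graded. Let $\mu\ge1$ be such that all non-empty knot spans of each patch $k$ have length at least $\widehat h_k/\mu$, and put $L:=1+\log(\mu p)$.

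We treat $\Omega^{(0)}:=\mathbb R^d\setminus\overline\Omega$ as an additional patch, with $v^{(0)}:=0$. For $k>\ell\ge0$, let $\Gamma^{(k,\ell)}:=\partial\Omega^{(k)}\cap\partial\Omega^{(\ell)}$. We make no assumption on these sets. On $\Gamma^{(k,\ell)}$, the vector $n$ is the outer normal of $\Omega^{(k)}$, $[v]:=v^{(k)}-v^{(\ell)}$ is the jump, and $\{v\}$ is the average (the one-sided value if $\ell=0$). With $\partial_n^jv:=\nabla^jv(n,\dots,n)$, we define for piecewise $H^m$ functions
$$
|v|_m^2:=\sum_{k\ge1}|v^{(k)}|^2_{m,\Omega^{(k)}},\qquad
r_n(v):=\sum_{k>\ell}\sum_{j<m}h_k^{2(j-m)+1}\|[\partial_n^jv]\|^2_{\Gamma^{(k,\ell)}}.
$$
The quantity $r_\nabla(v)$ is defined like $r_n(v)$, with $\nabla^j$ in place of $\partial_n^j$.

The discrete problem is to find $u\in V$ with $a_h(u,v)=\int_\Omega fv\,dx$ for all $v\in V$. We use only the following properties of $a_h$ and of its penalty term $r$.

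**Assumption 3.** The bilinear forms $a_h$ and $r$ are symmetric, and there are $C_3$ and $\delta\ge1$ such that, for all $v\in V$,
$$
C_3^{-1}r_n(v)\le r(v,v)\le\delta\,r_\nabla(v),\qquad
C_3^{-1}a_h(v,v)\le|v|_m^2+r(v,v)\le C_3\,a_h(v,v).
$$

The standard example is
$$
a_h(u,v)=\sum_{k\ge1}\int_{\Omega^{(k)}}\nabla^mu:\nabla^mv\,dx+\sum_{k>\ell}\int_{\Gamma^{(k,\ell)}}\big(F(u,v)+F(v,u)\big)\,ds+r(u,v),
$$
$$
r(u,v)=\gamma\sum_{k>\ell}\sum_{j<m}\Big(\frac{\mu p^2}{h_k}\Big)^{2(m-j)-1}\int_{\Gamma^{(k,\ell)}}[\nabla^ju]:[\nabla^jv]\,ds. \tag{1}
$$
Here $F(u,v)=-\{\partial_nu\}[v]$ for $m=1$, and $F(u,v)=\{\partial_n\Delta u\}[v]-\{\partial_n\nabla u\}\cdot[\nabla v]$ for $m=2$. For $m=2$, suppose that (b) holds and that the elementwise third derivatives of $G_k$ are bounded by $C_1H_k$. The usual argument with polynomial inverse inequalities, cf. [2, 24], then gives Assumption 3 for a sufficiently large constant $\gamma$, with
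$$
\delta=\gamma(\mu p^2)^{2m-1}.
$$
Assumption 3 also admits uniformly elliptic coefficients, larger penalties, and stable schemes that penalize only normal derivatives.

Let $A$ and $\Sigma$ be the matrices of $a_h$ and $r$. The *layer* of a patch consists of the B-splines whose index is, in at least one direction, among the first $m$ or the last $m$. Let $N_\Gamma$ be the total number of layer functions, and let $E\in\mathbb R^{N\times N_\Gamma}$ be the extension by zero. For all other B-splines, the derivatives of order less than $m$ vanish on the patch boundary. Hence $\Sigma=E\Sigma_\Gamma E^\top$ with $\Sigma_\Gamma:=E^\top\Sigma E$.

## 3 The solver

### 3.1 The local preconditioners

Fix a patch $k$. Let $M_\alpha$ and $K_\alpha$ be the matrices of $\int_0^1uv$ and $\int_0^1u^{(m)}v^{(m)}$ on $S_{k,\alpha}$. Put $\tau_i:=2^{-i}\widehat h_k^{2m}$, and let $J\ge0$ be the first index with $\tau_JK_\alpha\le M_\alpha$ for all $\alpha$. The inverse inequality for polynomials gives $J=O(L)$. We define
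$$
R^{(k)}:=H_k^{2m-d}\sum_{i=0}^J\tau_i\bigotimes_{\alpha=1}^d(M_\alpha+\tau_iK_\alpha)^{-1}M_\alpha(M_\alpha+\tau_iK_\alpha)^{-1}
$$
and $R:=\operatorname{diag}(R^{(1)},\dots,R^{(K)})$. The matrix $R^{(k)}$ is diagonal in the eigenbasis used by the FD method, but its application requires only univariate banded solves.

### 3.2 The Cartesian multilevel space

Let $\varphi$ be the tensor-product cardinal B-spline of degree $m$, with support $[0,m+1]^d$. For $t\in\{1,\frac12,\frac14,\dots\}$ and $y\in t\mathbb Z^d$, set
$$
\theta_{t,y}(x):=t^{m-d/2}\varphi\big((x-y)/t\big).
$$
We call $\theta_{t,y}$ *admissible* if the interior of its support lies in $\Omega$. An admissible function is *active* if its support meets $\overline{\Omega^{(k)}}$ for some $k\ge1$ with $h_k\le t$. The active functions span a finite-dimensional space $W\subset H_0^m(\Omega)$.

Let $t_k$ be the largest power of two with $t_k\le h_k/((m+3)C_2)$. An active function whose support has distance at most $t_k$ from $\Omega^{(k)}$ satisfies $t\ge t_k$. Otherwise, Assumption 2 would give
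$$
h_k\le C_2\big(t+(m+1)t+t_k\big)<(m+3)C_2t_k .
$$
Thus every $w\in W$ is a polynomial, of degree at most $m$ in each variable, on each cube of the grid $t_k\mathbb Z^d$ that meets $\Omega^{(k)}$.

### 3.3 The transfer to the patches

Fix a patch $k$, and divide $[0,1]$ into $mn_k$ equal intervals. For each node, choose $m$ consecutive nodes that include it, and interpolate a given function $g$ there by a polynomial of degree $m-1$. Let $I_0g$ be the piecewise Hermite polynomial of degree $2m-1$ that has, at each node, the same derivatives of order less than $m$ as the polynomial of that node. The operator $I_0$ is local and reproduces polynomials of degree $m-1$. Its range lies in the space $Y$ of $C^{m-1}$ splines of degree $2m-1$ on this uniform grid.

For $g\in H^m(0,1)$, let $Z_\alpha g$ be the minimizer of
$$
\widehat h_k^{2m}|g-s|_{m,(0,1)}^2+\|g-s\|^2_{(0,1)}
$$
among all $s\in S_{k,\alpha}$ with $s^{(j)}(0)=g^{(j)}(0)$ and $s^{(j)}(1)=g^{(j)}(1)$ for $j<m$. Put $I:=I_0\otimes\dots\otimes I_0$ and $Z:=Z_1\otimes\dots\otimes Z_d$.

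In case (a) of Assumption 1, let $q_kw:=0$. In case (b), let $q_kw\in\mathbb P_{m-1}$ be defined by $\int_{\partial\Omega^{(k)}}\nabla^j(w-q_kw)\,ds=0$ for $j<m$. The transfer operator $\Pi:W\to V$ is
$$
(\Pi w)^{(k)}:=q_kw+\Big(ZI\big((w-q_kw)\circ G_k\big)\Big)\circ G_k^{-1}.
$$
Let $\Psi$ be the matrix whose columns represent $\Pi\theta_{t,y}$ for the active functions. It is never assembled.

### 3.4 The global preconditioner

We first define a preconditioner that ignores the size of the penalty, together with its boundary block:
$$
P_0:=R+\Psi\Psi^\top,\qquad P_\Gamma:=E^\top P_0E.
$$
By Lemma 4.7 below, the spectrum of $P_0\Sigma$ lies in $[0,\Lambda]$, where $\Lambda:=C\delta$ with a suitable constant $C$. For $\nu\ge1$, let $T_\nu$ be the Chebyshev polynomial of degree $\nu$, and define polynomials $\psi$ and $\psi_1$ by
$$
1-(1+x)\psi(x)=\frac{T_\nu(1-2x/\Lambda)}{T_\nu(1+2/\Lambda)},\qquad\psi(x)=\psi(0)+x\psi_1(x). \tag{2}
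$$
The preconditioner is the symmetric matrix
$$
P_\nu:=\psi(P_0\Sigma)P_0=\psi(0)P_0+P_0E\,\psi_1(\Sigma_\Gamma P_\Gamma)\,\Sigma_\Gamma E^\top P_0. \tag{3}
$$
The second equality follows from $\Sigma=E\Sigma_\Gamma E^\top$. With $1/(1+x)$ in place of $\psi$, formula (3) would be the Sherman–Morrison–Woodbury formula for $(P_0^{-1}+\Sigma)^{-1}$.

### 3.5 The algorithm

1. Factorize the univariate banded matrices in $R^{(k)}$ and $Z_\alpha$. Evaluate $G_k$ at the nodes of $I$. In case (b), also compute the boundary integrals that define $q_k$.
2. Solve the discrete problem with the preconditioned conjugate gradient (PCG) method. For a residual $g$:
   - (i) compute $z:=P_0g$;
   - (ii) compute $z_\Gamma:=\psi_1(\Sigma_\Gamma P_\Gamma)\Sigma_\Gamma E^\top z$, using at most $\nu$ products with each of $\Sigma_\Gamma$ and $P_\Gamma$;
   - (iii) return $P_\nu g=\psi(0)z+P_0Ez_\Gamma$.

## 4 Convergence analysis

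We write $a\lesssim b$ if $a\le Cb$, where $C$ depends only on $d$, $m$, $\Omega$, $C_1$, $C_2$ and $C_3$. The notation $a\simeq b$ means $a\lesssim b\lesssim a$. For symmetric matrices, both refer to the quadratic forms. For piecewise $H^m$ functions, define
$$
\|v\|_{h,k}^2:=\sum_{j=0}^mh_k^{2(j-m)}|v|_{j,\Omega^{(k)}}^2,\qquad\|v\|_h^2:=\sum_{k\ge1}\|v\|_{h,k}^2.
$$

Assumption 1 has two consequences that we use throughout. First,
$$
|\Omega^{(k)}\cap B(x,\rho)|\simeq\rho^d\qquad\text{for }x\in\overline{\Omega^{(k)}},\ \rho\lesssim H_k. \tag{4}
$$
Since $\Omega$ is Lipschitz, the same holds for $\Omega$ and $\Omega^{(0)}$ if $\rho\lesssim1$. By (4), a set of diameter $\lesssim\rho$ meets only $O(1)$ closed patches with $H_k\gtrsim\rho$. Touching patches have $h_k\simeq h_\ell$, so every point lies in $O(1)$ closed patches.

Second, the scaled trace and Poincaré inequalities hold uniformly on the image under $G_k$ of any cube in $\widehat\Omega$. For cubes of side $\widehat h_k$, the trace inequality gives
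$$
|v|_m^2+r_\nabla(v)\lesssim\|v\|_h^2. \tag{5}
$$

**Lemma 4.1.** For $v\in H^m(\Omega^{(k)})$,
$$
\|v\|_{h,k}^2\simeq H_k^{d-2m}\Big(\widehat h_k^{-2m}\|\widehat v\|_{\widehat\Omega}^2+\sum_\alpha\|\partial_\alpha^m\widehat v\|_{\widehat\Omega}^2\Big). \tag{6}
$$
Moreover, $v^\top R^{-1}v\simeq\|v\|_h^2$ for $v\in V$.

*Proof.* The chain rule and $\widehat h_k\le1$ give
$$
\|v\|_{h,k}^2\simeq H_k^{d-2m}\sum_{j\le m}\widehat h_k^{2(j-m)}|\widehat v|^2_{j,\widehat\Omega}.
$$
On the unit cube, the $H^m$-norm is equivalent to the $L^2$-norm plus the norms of the pure derivatives of order $m$. This classical fact follows by extension in one variable at a time and the Fourier transform. Scaling it to the $n_k^d$ cubes of side $\widehat h_k$ proves (6).

Choose $U_\alpha$ such that $U_\alpha^\top M_\alpha U_\alpha$ is the identity and $U_\alpha^\top K_\alpha U_\alpha$ is diagonal. In the basis $\bigotimes_\alpha U_\alpha$, the second claim reduces to
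$$
\sum_{i=0}^J\tau_i\prod_\alpha(1+\tau_i\lambda_\alpha)^{-2}\simeq\lambda^{-1},\qquad\lambda:=\max\{\widehat h_k^{-2m},\lambda_1,\dots,\lambda_d\},
$$
where the $\lambda_\alpha$ are univariate eigenvalues. The terms with $\tau_i\le1/\lambda$ sum to at most $2/\lambda$. If there are other terms, then $\lambda=\max_\alpha\lambda_\alpha$, and each of them is at most $1/(\tau_i\lambda^2)$. So they also sum to at most $2/\lambda$. Finally, $\tau_J\le1/\lambda\le\tau_0$, so some $\tau_i$ lies in $(1/(2\lambda),1/\lambda]$. Its term is at least $4^{-d}/(2\lambda)$. ∎

The next two lemmas deal with the geometry. The idea is that thin interfaces can be ignored, because the interfaces of substantial measure always connect the patches locally.

**Lemma 4.2.** Let $k\ge1$ and $\rho\lesssim H_k$, and let $F\subset\partial\Omega^{(k)}\cap B(x,\rho)$ have surface measure $|F|\gtrsim\rho^{d-1}$. Then
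$$
\rho^{d-1}\|q\|^2_{L^\infty(B(x,\rho))}\lesssim\sum_{j<m}\rho^{2j}\|\partial_n^jq\|_F^2\qquad\text{for all }q\in\mathbb P_{m-1}.
$$

*Proof.* The case $m=1$ is trivial, so let $m\ge2$. At the price of a factor $2d$ in $|F|$, we may assume that $F$ lies in one face of the patch. After translation and scaling, $x=0$, $\rho=1$ and $F=g(F')$. Here $F'\subset[0,1]^{d-1}$ has measure $\gtrsim1$, and $g:[0,1]^{d-1}\to\mathbb R^d$ is uniformly bi-Lipschitz and uniformly bounded in $W^{2,\infty}$.

Suppose that there is no uniform constant. Then there are sequences $g_i$, $F_i'$ and normalized $q_i$ for which the right-hand side tends to zero. Along a subsequence, $g_i\to g$ in $C^1$ and $q_i\to q\ne0$, and the indicator functions of $F_i'$ converge weakly-$*$ to some $\chi\ge0$ with $\int\chi>0$. The normals converge uniformly, up to their sign. Hence $(\partial_n^jq)\circ g=0$ almost everywhere on $F'':=\{\chi>0\}$, for all $j<m$.

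We show by induction that $(\nabla^jq)\circ g=0$ almost everywhere on $F''$ for $j<m$. This is known for $j=0$. Suppose that it holds for some $j<m-1$. The derivative of a Lipschitz function vanishes almost everywhere on its zero set. Therefore the symmetric tensor $\nabla^{j+1}q$ vanishes there whenever one of its arguments is tangential. Its only remaining component is $\partial_n^{j+1}q$, which is also zero.

So all derivatives of $q$ vanish at some point, which contradicts $q\ne0$. ∎

**Lemma 4.3.** For every piecewise $H^m$ function $v$, there is a $w\in H_0^m(\Omega)$ with
$$
\|v-w\|_h^2\lesssim|v|_m^2+r_n(v).
$$

*Proof. Step 1: a cover.* The function
$$
\eta(x):=\min_{k\ge1}\big(h_k+\operatorname{dist}(x,\Omega^{(k)})\big)
$$
is 1-Lipschitz and satisfies $h_k/C_2\le\eta\le h_k$ on $\overline{\Omega^{(k)}}$. By Vitali's lemma, there are finitely many $x_i\in\overline\Omega$ such that, with $\rho_i:=\eta(x_i)/4$, the cubes $B(x_i,\rho_i/10)$ are disjoint and the cubes $B(x_i,\rho_i/2)$ cover $\overline\Omega$.

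Put $B_i:=B(x_i,\rho_i)$ and $B_i':=B(x_i,2\rho_i)$. Since $\eta\simeq\rho_i$ on $B_i'$, these cubes have bounded overlap. There is a smooth partition of unity $(\chi_i)$ on $\overline\Omega$, subordinate to $(B_i)$, with $|\nabla^j\chi_i|\lesssim\rho_i^{-j}$ for $j\le m$.

*Step 2: local polynomials.* Fix $i$ and write $\rho=\rho_i$. Let $\mathcal K'$ be the set of $k\ge0$ for which $\overline{\Omega^{(k)}}$ meets $B_i'$, and let $\mathcal K\subset\mathcal K'$ be the set of those for which it meets $\overline{B_i}$. Every $k\ge1$ in $\mathcal K'$ has $H_k\ge h_k\simeq\rho$, so $\#\mathcal K'\lesssim1$.

For such $k$, the set $\overline{\Omega^{(k)}}\cap B_i'$ lies in the closure of the image $\omega_{i,k}$ of a cube in $\widehat\Omega$ of side $\simeq\rho/H_k$. A point of $\omega_{i,k}$ has distance $\lesssim h_k$ from $x_i$, so the sets $\omega_{i,k}$ also have bounded overlap. Choose $q_{i,k}\in\mathbb P_{m-1}$ such that all derivatives of $v-q_{i,k}$ of order less than $m$ have mean zero on $\omega_{i,k}$, and set $q_{i,0}:=0$. The Poincaré and trace inequalities give
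$$
\sum_{j\le m}\rho^{2(j-m)}|v-q_{i,k}|^2_{j,\omega_{i,k}}+\sum_{j<m}\rho^{2(j-m)+1}\|\nabla^j(v^{(k)}-q_{i,k})\|^2_{\partial\Omega^{(k)}\cap B_i'}\lesssim|v|^2_{m,\omega_{i,k}}. \tag{7}
$$
Let $e_i^2$ be $\sum_k|v|^2_{m,\omega_{i,k}}$ plus the part of $r_n(v)$ that comes from $B_i'$. Then $\sum_ie_i^2\lesssim|v|_m^2+r_n(v)$.

*Step 3: connectivity.* Join two indices $k>\ell$ in $\mathcal K'$ by an edge if $|\Gamma^{(k,\ell)}\cap B_i'|\ge c_0\rho^{d-1}$. We claim that, for a sufficiently small constant $c_0$, the set $\mathcal K$ lies in one component of this graph.

Otherwise, let $U$ be the union of the closed patches in a component that contains some, but not all, indices of $\mathcal K$. By (4), both $B_i'\cap U$ and $B_i'\setminus U$ have volume $\gtrsim\rho^d$. The relative isoperimetric inequality in a cube [1] gives
$$
|\partial U\cap B_i'|\gtrsim\min\{|B_i'\cap U|,|B_i'\setminus U|\}^{(d-1)/d}\gtrsim\rho^{d-1}.
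$$
The closed patches, including the exterior one, cover $\mathbb R^d$. So every point of $\partial U\cap B_i'$ lies on an interface between a patch of the component and a patch outside it. This gives $|\partial U\cap B_i'|\le(\#\mathcal K')^2c_0\rho^{d-1}$, which is a contradiction for small $c_0$.

*Step 4: gluing.* If $k$ and $\ell$ are joined, then Lemma 4.2, the triangle inequality and (7) yield
$$
\|q_{i,k}-q_{i,\ell}\|^2_{L^\infty(B_i')}\lesssim\rho^{2m-d}e_i^2.
$$
By Step 3 and $\#\mathcal K'\lesssim1$, this holds for all $k,\ell\in\mathcal K$. Set $\bar q_i:=0$ if $0\in\mathcal K$. Otherwise, set $\bar q_i:=q_{i,k}$ for any $k\in\mathcal K$. Using (7) and the equivalence of norms on $\mathbb P_{m-1}$, we obtain
$$
\sum_{k\ge1}\sum_{j\le m}\rho^{2(j-m)}|v-\bar q_i|^2_{j,\Omega^{(k)}\cap B_i}\lesssim e_i^2.
$$
The function $w:=\sum_i\chi_i\bar q_i$ is smooth and has compact support in $\Omega$. Since $v-w=\sum_i\chi_i(v-\bar q_i)$, the product rule and the bounded overlap prove the claim. ∎

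The next lemma is a version of the standard multilevel norm equivalence, cf. [13, 17].

**Lemma 4.4.**

1. Any combination of admissible functions satisfies $|\sum c_{t,y}\theta_{t,y}|_m^2\lesssim\sum c_{t,y}^2$.
2. For every $w\in H_0^m(\Omega)$, there is a combination $w_0=\sum c_{t,y}\theta_{t,y}$ of active functions with $\sum c_{t,y}^2+\|w-w_0\|_h^2\lesssim|w|_m^2$.

*Proof.* Extend all functions by zero. For $w_t:=\sum_yc_{t,y}\theta_{t,y}$ and $|c_t|^2:=\sum_yc_{t,y}^2$, the Fourier transform of $\varphi$ shows that
$$
\|w_t\|_{\mathbb R^d}\simeq t^m|c_t|,\qquad|w_t|_{s,\mathbb R^d}\lesssim t^{m-s}|c_t|\quad\text{for }0\le s\le m+\tfrac14 .
$$
For $t'\le t$, it follows that
$$
|(\nabla^mw_t,\nabla^mw_{t'})|\lesssim|w_t|_{m+1/4,\mathbb R^d}\,|w_{t'}|_{m-1/4,\mathbb R^d}\lesssim(t'/t)^{1/4}|c_t|\,|c_{t'}|.
$$
Summation proves the first statement.

Let $\widetilde Q_t$ be an $L^2$-stable projector onto the span of all $\theta_{t,y}$ of level $t$, whose coefficient functionals are supported in the supports of the corresponding B-splines [23]. It is local and reproduces polynomials of degree $m$. Splitting the Fourier transform $\mathcal Fw$ at $|\xi|=1/t$, we get
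$$
\sum_tt^{-2m}\|w-\widetilde Q_tw\|^2\lesssim\int\sum_tt^{-2m}\min\{1,(t|\xi|)^{2m+2}\}\,|\mathcal Fw|^2\,d\xi\lesssim|w|_m^2.
$$
Let $Q_t$ be obtained from $\widetilde Q_t$ by dropping the functions that are not admissible. Their coefficients depend only on the values of $w$ within distance $(m+1)t$ of $\partial\Omega$. Hardy's inequality on Lipschitz domains [10, Theorem 1.4.4.4] therefore gives
$$
\sum_tt^{-2m}\|(\widetilde Q_t-Q_t)w\|^2\lesssim\|w/\operatorname{dist}(\cdot,\partial\Omega)^m\|_\Omega^2\lesssim|w|_m^2.
$$
The spans of the admissible functions of each level are nested, and $Q_1=0$. So $w=\sum_{t<1}(Q_t-Q_{2t})w$ is an expansion in admissible functions with $\sum c_{t,y}^2\lesssim|w|_m^2$.

Let $w_0$ be its active part, and let $w_t'$ be the inactive part on level $t$. The first statement bounds $|w-w_0|_m$. On $\Omega^{(k)}$, the function $w_t'$ vanishes unless $t<h_k$. For $j<m$, the Cauchy–Schwarz inequality gives, pointwise on $\Omega^{(k)}$,
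$$
h_k^{2(j-m)}\Big|\sum_{t<h_k}\nabla^jw_t'\Big|^2\lesssim\sum_tt^{2(j-m)}|\nabla^jw_t'|^2.
$$
The integral of the right-hand side over $\Omega$ is $\lesssim\sum c_{t,y}^2$. ∎

We turn to the transfer operator, where the independence of the degree has to be established.

**Lemma 4.5.** For $g\in Y\otimes\dots\otimes Y$,
$$
\widehat h_k^{-m}\|g-Zg\|_{\widehat\Omega}+\sum_\alpha\|\partial_\alpha^mZg\|_{\widehat\Omega}\lesssim\sum_\alpha\|\partial_\alpha^mg\|_{\widehat\Omega}.
$$

*Proof.* Write $\widehat h=\widehat h_k$. We first show the univariate estimate
$$
\widehat h^m|g-Z_\alpha g|_{m,(0,1)}+\|g-Z_\alpha g\|_{(0,1)}\lesssim\widehat h^m|g|_{m,(0,1)}\qquad\text{for }g\in H^m(0,1). \tag{8}
$$
It suffices to find one $s\in S_{k,\alpha}$ that has the required end values and satisfies this bound. Let $p'$ be the degree of $S_{k,\alpha}$.

If $p'\ge2m-1$, we use the Ritz-type projector from [19]. Let $Q$ be the $L^2$-projector onto the maximally smooth splines of degree $p'-m$ over the breakpoints of $S_{k,\alpha}$. Since $p'-m\ge m-1$, the estimate of Sande, Manni and Speleers [18] gives $\|\zeta-Q\zeta\|\le(\widehat h/\pi)^m\|\zeta^{(m)}\|$ for all $\zeta\in H^m(0,1)$.

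Define $s$ by $s^{(m)}=Qg^{(m)}$ and $s^{(j)}(0)=g^{(j)}(0)$ for $j<m$. The error $e:=g-s$ satisfies $\|e^{(m)}\|\le\|g^{(m)}\|$. Since $e^{(m)}$ is orthogonal to the polynomials of degree $m-1$, we have $e\in H_0^m(0,1)$. Choosing $\zeta$ with $\zeta^{(m)}=e$, we get
$$
\|e\|^2=(-1)^m(e^{(m)},\zeta-Q\zeta)\le(\widehat h/\pi)^m\|g^{(m)}\|\,\|e\|.
$$

If $p'<2m-1$, the degree is bounded in terms of $m$. Select a subset of the breakpoints with spacings between $\widehat h$ and $3\widehat h$. It has at least $m$ spans, since $n_k\ge3m$. So the maximally smooth splines of degree $p'$ over it form a space of dimension at least $2m$. A standard quasi-interpolant [23] gives the bound in (8), with errors $\lesssim\widehat h^{m-j-1/2}\|g^{(m)}\|$ in the $j$-th derivatives at the end points. These errors are removed by solving triangular systems for the first and the last $m$ coefficients. The coefficients change by $\lesssim\widehat h^{m-1/2}\|g^{(m)}\|$, which preserves the bound. This proves (8).

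The inverse inequality in the fixed-degree space $Y$ and (8) give $\|Z_\alpha g\|\lesssim\|g\|$ for $g\in Y$. For a tensor-product function, write
$$
g-Zg=\sum_\alpha Z_1\cdots Z_{\alpha-1}(g-Z_\alpha g).
$$
In each term we use (8) in direction $\alpha$ and the $L^2$-stability in the other directions. The same two estimates bound $\partial_\alpha^mZg$. ∎

**Lemma 4.6.** For $w\in W$, we have $\|w-\Pi w\|_h\lesssim|w|_m$.

*Proof.* Fix $k$, put $z:=w-q_kw$, and let
$$
\Theta^2:=\sum_{\widehat\tau}\widehat h_k^d\,\|\nabla^m\widehat z\|^2_{L^\infty(\widehat\tau)},
$$
where $\widehat\tau$ runs through the cells of the sampling grid. The operator $I$ is local and reproduces $\mathbb P_{m-1}$. Taylor's formula therefore gives
$$
\widehat h_k^{-m}\|\widehat z-I\widehat z\|_{\widehat\Omega}+\sum_\alpha\|\partial_\alpha^mI\widehat z\|_{\widehat\Omega}\lesssim\Theta.
$$
With Lemma 4.5 and (6), we obtain $\|w-\Pi w\|_{h,k}^2\lesssim H_k^{d-2m}\Theta^2$.

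Set $\beta:=1$ in case (a) and $\beta:=1/H_k$ in case (b). The chain rule and, in case (b), the Poincaré inequality yield
$$
|\nabla^m\widehat z|\lesssim H_k^m\sum_{j\le m}\beta^{m-j}|\nabla^jz|\circ G_k,\qquad\sum_{j\le m}\beta^{m-j}|z|_{j,\Omega^{(k)}}\lesssim\|w\|_{H^m(\Omega^{(k)})}.
$$
On $\tau:=G_k(\widehat\tau)$ and for $j<m$, we have
$$
\|\nabla^jz\|_{L^\infty(\tau)}\lesssim h_k^{-d/2}|z|_{j,\tau}+h_k\|\nabla^{j+1}z\|_{L^\infty(\tau)}.
$$
We iterate this estimate, using $\beta h_k\le1$ and $\nabla^mz=\nabla^mw$, and find
$$
H_k^{d-2m}\Theta^2\lesssim\|w\|^2_{H^m(\Omega^{(k)})}+\sum_\tau h_k^d\|\nabla^mw\|^2_{L^\infty(\tau)}.
$$
Let $\Omega_k^*$ be the union of the cubes of the grid $t_k\mathbb Z^d$ that meet $\Omega^{(k)}$. On each of them $w$ is a polynomial of bounded degree, and each meets $O(1)$ cells $\tau$. So the last sum is $\lesssim|w|^2_{m,\Omega_k^*}$.

If $\Omega_k^*$ and $\Omega_\ell^*$ intersect, then $h_k\le C_2(h_\ell+t_k+t_\ell)$, and the same holds with $k$ and $\ell$ exchanged. Since $C_2t_k\le h_k/4$, this implies $h_k\simeq h_\ell$. By (4), the sets $\Omega_k^*$ have bounded overlap. Summation over $k$ and Friedrichs' inequality complete the proof. ∎

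**Lemma 4.7.** For $v\in V$,
$$
|v|_m^2+r_\nabla(v)\lesssim v^\top P_0^{-1}v\lesssim|v|_m^2+r_n(v).
$$
In particular, $\Sigma\lesssim\delta P_0^{-1}$ and $A\simeq P_0^{-1}+\Sigma$.

*Proof.* Since $P_0=R+\Psi\Psi^\top$,
$$
v^\top P_0^{-1}v=\min\{v_0^\top R^{-1}v_0+c^\top c:\ v=v_0+\Psi c\}.
$$
Take any such splitting, and let $w_0\in W$ have the coefficients $c$. Then $v=(v_0+\Pi w_0-w_0)+w_0$ and $r_\nabla(w_0)=0$. By (5) and Lemmas 4.1, 4.4 and 4.6,
$$
|v|_m^2+r_\nabla(v)\lesssim\|v_0\|_h^2+|w_0|_m^2\lesssim v_0^\top R^{-1}v_0+c^\top c.
$$

Conversely, choose $w$ by Lemma 4.3. Then $|w|_m^2\lesssim|v|_m^2+r_n(v)$. Choose $w_0$ and $c$ by Lemma 4.4. The function
$$
v_0:=v-\Pi w_0=(v-w)+(w-w_0)+(w_0-\Pi w_0)
$$
belongs to $V$. Lemmas 4.3, 4.4 and 4.6 give $\|v_0\|_h^2+c^\top c\lesssim|v|_m^2+r_n(v)$, and Lemma 4.1 yields the upper bound. The last two statements follow from Assumption 3. ∎

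**Theorem 4.8.** Under Assumptions 1–3, the matrix $P_\nu$ is symmetric positive definite for every $\nu\ge1$, and
$$
\kappa(P_\nu A)\lesssim1+\frac{\delta}{\nu^2}.
$$
In particular, $\kappa(P_\nu A)\lesssim1$ for $\nu\ge\sqrt\delta$. The constant depends only on $d$, $m$, $\Omega$, $C_1$, $C_2$ and $C_3$.

*Proof.* By (3), the eigenvalues of $P_\nu(P_0^{-1}+\Sigma)$ are the numbers $(1+x)\psi(x)$, where $x\in[0,\Lambda]$ runs through the eigenvalues of $P_0\Sigma$. By (2) and the inequality $T_\nu(1+s)\ge1+\nu^2s$ for $s\ge0$, they lie in $[1-\vartheta,1+\vartheta]$ with $\vartheta:=(1+2\nu^2/\Lambda)^{-1}<1$. Hence $P_\nu$ is positive definite, and
$$
\kappa\big(P_\nu(P_0^{-1}+\Sigma)\big)\le\frac{1+\vartheta}{1-\vartheta}=1+\frac{\Lambda}{\nu^2}.
$$
Lemma 4.7 and $\Lambda\lesssim\delta$ finish the proof. ∎

**Remark 4.9.** For $m=1$, the Dirichlet condition may also be imposed strongly on whole patch faces contained in $\partial\Omega$, as in [14]. Indeed, use alternative (a). The functions in $W$ vanish on such faces, and $I_0$ and $Z_\alpha$ preserve end values. So $\Pi$ maps into the constrained space. It suffices to remove the corresponding rows and columns of $M_\alpha$ and $K_\alpha$ in $R^{(k)}$; the proofs do not change.

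## 5 Computational costs

Theorem 4.8 is useful because an inner step is much cheaper than an outer one. To show this, we first count the Cartesian functions involved.

Let $\mathcal T$ be the set of pairs $(t,y)$ such that, for some $k\ge1$, we have $t\ge t_k$ and the support of $\theta_{t,y}$ meets $\overline{\Omega^{(k)}}$. A *layer sample* of patch $k$ is the image of a node of $I$ whose index is, in some direction, among the first or last $m$. Let $\mathcal T_\Gamma\subset\mathcal T$ consist of the pairs for which, for some $k$ with $t\ge t_k$, the support meets $\partial\Omega^{(k)}$ or contains a layer sample of patch $k$.

**Lemma 5.1.** We have $\#\mathcal T\lesssim N$ and $\#\mathcal T_\Gamma\lesssim N_\Gamma$.

*Proof.* Note that $\dim S_{k,\alpha}\ge n_k$. For $(t,y)\in\mathcal T$, choose a point $x\in\overline{\Omega^{(k)}}$ in the support. The function $\eta$ from Lemma 4.3 satisfies $\eta\lesssim t$ on $\Omega\cap B(x,t)$, and this set has volume $\simeq t^d$. For fixed $t$, these sets have bounded overlap. Therefore
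$$
\#\mathcal T\lesssim\int_\Omega\sum_{t\gtrsim\eta(x)}t^{-d}\,dx\lesssim\int_\Omega\eta^{-d}\,dx\lesssim\sum_kn_k^d\le N.
$$

For $(t,y)\in\mathcal T_\Gamma$, choose $x\in\partial\Omega^{(k)}$ at distance $\lesssim t$ from $y$. Suppose first that $B(x,t)$ meets a patch $\ell\ge1$ with $H_\ell\ge t$. Then it meets $\partial\Omega^{(\ell)}$, and $h_\ell\lesssim t$. The number of such pairs is
$$
\lesssim\sum_\ell\sum_{t\gtrsim h_\ell}(H_\ell/t)^{d-1}\lesssim\sum_\ell n_\ell^{d-1}\le N_\Gamma.
$$
Otherwise, $\Omega\cap B(x,t)$ is covered by patches with $H_\ell<t$. By comparing volumes, the number of these pairs is $\lesssim\sum_\ell\sum_{t>H_\ell}(H_\ell/t)^d\lesssim K\le N_\Gamma$. ∎

**Theorem 5.2.** Let Assumptions 1–3 hold. After the setup in Step 1 of Section 3.5, one application of $P_\nu$ takes
$$
\lesssim\;pLN+\nu\big(pLN_\Gamma+\operatorname{nnz}(\Sigma)\big)
$$
arithmetic operations.

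*Proof.* By (3), it suffices to apply $P_0$ with $O(pLN)$ and $P_\Gamma$ with $O(pLN_\Gamma)$ operations.

*Application of $P_0$.* Each univariate factor in $R^{(k)}$ costs $O(p\dim S_{k,\alpha})$ operations. The same holds for $Z_\alpha I_0$. Its first and last $m$ coefficients follow from triangular systems, and the others from a banded system whose right-hand side is a sparse product. Thus $R$ costs $O(pLN)$, and the operators $ZI$ cost $O(pN)$ in total.

To sample $w\in W$, we accumulate its coefficients from coarse to fine levels with the refinement relation of $\varphi$, keeping only the pairs in $\mathcal T$. A coarse function contributes to a fine one only if its support contains that of the fine one, so no other pairs are needed. On patch $k$, the function $w$ is then represented on level $t_k$, and each sample costs $O(1)$. The correction by $q_k$ has bounded rank. By Lemma 5.1, $\Psi$ costs $O(pN)$. The same is true for $\Psi^\top$, which is the product of the transposed factors.

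*Application of $P_\Gamma$.* A tensor supported in the layer is a sum of at most $2md$ slices $e\otimes g$, where $e$ is a unit vector in one direction and $g$ is a tensor in the other directions. A Kronecker product of the above factors maps such a slice to $e'\otimes g'$. Computing $e'$ and $g'$ takes $O(p)$ operations per layer coefficient of the patch. Each required entry of $e'\otimes g'$ then takes one multiplication. Hence $E^\top RE$ costs $O(pLN_\Gamma)$.

The first $m$ coefficients of $Z_\alpha I_0g$ are determined by the derivatives of $I_0g$ of order less than $m$ at $0$, and thus by the first $m$ samples. The same holds at $1$. Consequently, $E^\top\Pi w$ depends only on the layer samples of $w$ and on the polynomials $q_kw$. These are computed by the accumulation on $\mathcal T_\Gamma$. Lemma 5.1 and the slice argument show that $E^\top\Psi$ and $\Psi^\top E$ cost $O(pN_\Gamma)$. ∎

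**Corollary 5.3.** Let Assumptions 1–3 hold with the penalty (1), where $\gamma,\mu\lesssim1$, and let all splines have degree $p$ and maximal smoothness. With $\nu=p^{2m-1}$, PCG reduces the error in the energy norm by a factor $\varepsilon\in(0,1)$ in $O(\log(2/\varepsilon))$ iterations. Each iteration needs one product with $A$ and
$$
\lesssim\;pLN+p^{2m-1}(pL+p^{d-1})N_\Gamma,\qquad L\simeq1+\log p, \tag{9}
$$
further operations. In particular:

- For $m=1$, the bound (9) is $\lesssim(pL+p^{d-1})N$ for all grid sizes and degrees. This is at most of the order $p^dN$ of one product with the assembled matrix $A$.
- For every $m$, the bound (9) is $\lesssim pLN$ if $n_k\ge p^{2m+d-3}$ for all $k$.

*Proof.* We have $\delta\lesssim p^{4m-2}$, so Theorem 4.8 gives the iteration count.

A non-zero entry of $\Sigma$ couples layer functions with intersecting supports, on patches $k$ and $\ell$, where possibly $k=\ell$. We count it from the side with $n_k\le n_\ell$. Then $H_\ell\gtrsim H_k$, so there are $O(1)$ such $\ell$ for each $k$. A support in patch $k$ has diameter $\lesssim ph_k\simeq ph_\ell$, so it meets the supports of $O(p^{d-1})$ layer functions of patch $\ell$. Thus $\operatorname{nnz}(\Sigma)\lesssim p^{d-1}N_\Gamma$, and Theorem 5.2 gives (9). The two special cases follow because the layer of patch $k$ contains $\lesssim\dim V^{(k)}/(n_k+p)$ functions. ∎

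## 6 Conclusions

Under Assumptions 1–3, interior penalty systems of any order and in any dimension have a preconditioner whose condition number is bounded uniformly in the degrees, the knots, the penalty and the arrangement of the patches. With regard to the difficulties raised in [14], the large penalty is handled on the interfaces alone, no primal constraints occur, and the coarse solver is replaced by a multilevel sum. The only factorizations are those of univariate banded matrices.

The number of interface steps is not uniformly bounded: it grows like $\sqrt\delta$, and each step involves communication between the patches. The constants depend on the distortion of the patches and on the ellipticity constants. We have not treated large coefficient jumps, natural boundary conditions, trimmed patches, or gaps and overlaps. All statements concern exact arithmetic, and the method has not been tested numerically.
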